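\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{mytheo}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]
\newtheorem{myrem}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Suprema of chaoses and the worst-case R.I.P. threshold]{The Worst-Case Restricted Isometry Threshold of Repeated Block Diagonal Matrices and Other Isotropic Sub-Gaussian Linear Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider an isotropic random matrix that depends linearly on independent standardized sub-Gaussian variables and has $D$ columns, each with covariance at most $\sigma^2I$. We prove that, at fixed distortion and confidence, it has the restricted isometry property of order $s$ once $\sigma^{-2}\gtrsim s(\log D+\log^2s)$. Block diagonal matrices with one repeated block show that this condition cannot be improved in general. The upper bound extends to group sparsity and, with larger logarithmic factors, to $\varphi$-sub-Gaussian and $\alpha$-subexponential variables. It rests on a uniform Hanson-Wright deviation inequality in which the ambient dimension enters additively.
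\end{abstract}

\maketitle

\section{Introduction}

A matrix has the restricted isometry property (RIP) of order $s$ if it nearly preserves the Euclidean norm of every $s$-sparse vector. This property guarantees stable recovery in compressed sensing \cite{CT}. A matrix with $D$ columns and independent sub-Gaussian entries has it with about $s\log(eD/s)$ rows, which is the optimal number.

In many acquisition systems the columns are strongly dependent, although the matrix is still a linear function of independent variables. Partial random circulant matrices and time-frequency structured matrices are of this kind. So is a block diagonal matrix composed with a sparsity basis, whether its blocks are independent or repeat a single random matrix. For all these models the RIP constant is the supremum of a chaos process, and the standard tool is the uniform Hanson-Wright inequality of Krahmer, Mendelson and Rauhut \cite{KMR}.

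Eftekhari et al. \cite{EYRW} used that inequality to prove the RIP for both kinds of block diagonal matrices, with a number of rows equal to $s\log^2s\log^2D$ times a squared coherence. Koep et al. \cite{KBM} treated group-sparse vectors and asked whether the logarithmic factors can be reduced. Chen, Dai and Ding \cite{CDD} allowed $\varphi$-sub-Gaussian entries in independent blocks, under a condition quadratic in $s$. For partial circulant matrices, Huang et al. \cite{HPX} reached $s\log^2s\log D$. For the different model of randomly sampled Fourier or Walsh rows, the bounds of Bourgain \cite{Bou} and of Haviv and Regev \cite{HR} were recently improved by Burstein, Iosevich and Krause \cite{BIK}. In each of these results the logarithm of the dimension is multiplied by a factor that grows with $s$. For sampled Walsh rows such a product is unavoidable \cite{BLLMR}.

We show that for linear ensembles the product can be replaced by a sum, and we find the worst-case size of that sum. Let $\Phi$ be any linear function of independent standardized sub-Gaussian variables such that $\E\Phi^*\Phi=I_D$ and each column has covariance at most $\sigma^2I$. At fixed distortion and confidence, $\Phi$ has the RIP of order $s$ provided that
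\begin{equation}\label{eq:intro}
\sigma^{-2}\gtrsim s\,(\log D+\log^2 s).
\end{equation}
In the basic examples $\sigma^{-2}$ is the number of rows. Every such ensemble then attains the rate of a matrix with independent entries throughout the range $s\le\exp(\sqrt{\log D})$, however its columns depend on one another. Both terms in \eqref{eq:intro} are needed for a repeated block diagonal matrix in a suitable basis. We also obtain versions for group sparsity and for $\varphi$-sub-Gaussian or $\alpha$-subexponential variables, all linear in $s$ up to logarithms. The bounds are shown to match in the worst case for ordinary sparsity and sub-Gaussian entries. Remark \ref{rem:open} says what is known in the other cases.

The key observation is that isotropy localizes the chaos. The columns that respond strongly to a given rank one test matrix lie in a set whose size does not depend on $D$, and a few columns suffice to identify this set. We split each sparse vector along such sets. Identifying the sets accounts for the term $\log D$, and approximating the vector inside them accounts for $\log^2s$. A new arrangement of the chaining sum lets the costs of the different scales add in squares.

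\subsection{Organization of the paper}
Section 2 fixes the notation and collects facts on tails, relative entropy and chaos variables. Section 3 contains the main results. We first prove the uniform Hanson-Wright inequality. We then derive the RIP for linear ensembles and block diagonal matrices, and finish with the lower bound.

\section{Preliminaries}

\subsection{Notations}
We write $\|A\|$ for the $l_2\to l_2$ norm of a matrix, $\|A\|_F$ for its Frobenius norm, and $\|\xi\|_{L_p}=(\E|\xi|^p)^{1/p}$. The orthogonal projection onto a subspace $E$ is $P_E$. A tilde denotes an independent copy. A variable is standardized if it has mean $0$ and variance $1$.

Let $\cS=\{\cS_1,\dots,\cS_G\}$ be a partition of $[D]=\{1,\dots,D\}$ into groups of size at most $g$. We denote by $x_{\cS_l}$ the restriction of $x$ to $\cS_l$, extended by zero, and put $\|x\|_{\cS,1}=\sum_l\|x_{\cS_l}\|_2$. We say that $x$ is supported on $I\subset[G]$ if $x_{\cS_l}=0$ for $l\notin I$. For an integer $1\le s\le G$, let $\Omega_s$ be the set of unit vectors supported on at most $s$ groups. Ordinary sparsity is the case $g=1$, $G=D$.

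Constants $C,c$ and those implied by $\lesssim$ depend only on the exponent $a$ defined next. Any further dependence is shown by a subscript.

\subsection{$\varphi$-sub-Gaussian variables and tail profiles}

\begin{mydef}
A tail profile with exponent $a\ge1/2$ is a function $\theta:[0,\infty)\to[1,\infty)$ that equals $1$ on $[0,1]$ and satisfies
\begin{equation}\label{eq:profile}
\lambda^{1/2}\theta(u)\le\theta(\lambda u)\le\lambda^a\theta(u),\qquad \lambda,u\ge1.
\end{equation}
A real random variable $\xi$ is of class $(\theta,K)$ if $\PP\{|\xi|>K\theta(u)\}\le e^{-u}$ for all $u\ge1$.
\end{mydef}

In this case $|\xi|$ is stochastically dominated by $K\theta(\mathcal E)$, where $\mathcal E$ is a standard exponential variable. Since $\theta(\mathcal E)\le\theta(p)\max\{1,\mathcal E/p\}^a$, we have
\begin{equation}\label{eq:moments}
\|\xi\|_{L_p}\lesssim K\theta(p),\qquad p\ge1.
\end{equation}
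Sub-Gaussian variables correspond to $\theta(u)=\sqrt u$ for $u\ge1$. The $\alpha$-subexponential variables, $0<\alpha\le2$, correspond to $\theta(u)=u^{1/\alpha}$.

Let $\varphi$ be an Orlicz $N$-function with convex conjugate $\varphi^*$. Following \cite{BK}, $\xi$ is $\varphi$-sub-Gaussian with $\tau_\varphi(\xi)\le\tau$ if $\E e^{\lambda\xi}\le e^{\varphi(\tau\lambda)}$ for all real $\lambda$. Let $\psi$ be the inverse of $\varphi^*$ on $[0,\infty)$, and put
\[
\theta_\varphi(u)=\frac{\sqrt u}{\psi(1)}\sup_{1\le v\le u}\frac{\psi(v)}{\sqrt v},\qquad u\ge1.
\]

\begin{mylem}\label{lem:phi}
The function $\theta_\varphi$, extended by $1$ on $[0,1]$, is a tail profile with exponent $1$. In particular $\theta_\varphi(u)\le u$ for $u\ge1$. If $\tau_\varphi(\xi)\le\tau$, then $\xi$ is of class $(\theta_\varphi,2\tau\psi(1))$.
\end{mylem}

\begin{proof}
The left inequality in \eqref{eq:profile} is clear. As $\psi$ is concave and $\psi(0)=0$, we have $\psi(v)/\sqrt v\le\sqrt\lambda\,\psi(u)/\sqrt u$ for $u\le v\le\lambda u$, which gives the right one. For $u\ge1$, Chernoff's bound gives $\PP\{|\xi|>\tau\psi(2u)\}\le2e^{-2u}\le e^{-u}$. Finally, $\psi(2u)\le2\psi(u)\le2\psi(1)\theta_\varphi(u)$.
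\end{proof}

\subsection{Codes and relative entropy}
Our union bounds use variable weights. A \emph{code} on a countable set is a function $\ell\ge0$, called the length, with $\sum e^{-\ell}\le1$. If one object is coded, and a second is coded by a code that may depend on the first, then the sum of the lengths is a code for the pair. A function of a coded object can be coded without increasing the length.

For probability vectors $z,r$ on a finite set $\Lambda$, let $\KL(z|r)=\sum_\lambda z_\lambda\log(z_\lambda/r_\lambda)$.

\begin{mylem}[Csisz\'ar \cite{Csi}]\label{lem:pyth}
Let $\pi$ be uniform on $\Lambda$, and let $r$ be the minimizer of $\KL(\cdot|\pi)$ on a nonempty closed convex set of probability vectors. Every $z$ in this set satisfies $\KL(z|r)\le\KL(z|\pi)-\KL(r|\pi)$.
\end{mylem}

The next lemma combines Maurey's empirical method (see \cite{Carl}) with Fano's argument.

\begin{mylem}\label{lem:cover}
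Let $R\ge1$, and let $T$ be a linear map from $\R^\Lambda$ to matrices with $\|Te_\lambda\|\le2$ and $\|Te_\lambda\|_F^2\le4R$ for all $\lambda$. Let $r$ be a probability vector, $h\ge1$ and $0<\eps\le1$. The set of probability vectors $z$ with $\KL(z|r)\le h$ has an $\eps$-net, for the seminorm $\|Tz\|$, of cardinality at most $\exp(Ch\eps^{-2}\log(eR))$.
\end{mylem}

\begin{proof}
Let $p=2+\log R$. Each $Te_\lambda$ has Schatten $p$-norm at most $2e$, and this norm has type $2$ with constant at most $\sqrt p$ \cite{BCL}. If $\hat z$ is the empirical measure of $k$ independent samples from $z$, symmetrization gives $\E\|T(\hat z-z)\|\lesssim\sqrt{p/k}$. Choose $k\lesssim p\eps^{-2}$ so that this expectation is at most $\eps/4$ for every $z$.

Let $z_1,\dots,z_N$ be a maximal family in the given set with mutual distances greater than $\eps$. The events $O_i=\{\|T(\hat z-z_i)\|\le\eps/2\}\subset\Lambda^k$ are disjoint, and $z_i^{\otimes k}(O_i)\ge1/2$. The data processing inequality yields
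\[
kh\ge\KL(z_i^{\otimes k}|r^{\otimes k})\ge\frac12\log\frac1{r^{\otimes k}(O_i)}-\log2 .
\]
Thus $r^{\otimes k}(O_i)\ge e^{-2kh}/4$, and $N\le4e^{2kh}$.
\end{proof}

\subsection{Order 2 chaos variables}
We use the following case of a decoupling inequality of Dai et al.

\begin{mylem}[Proposition 3.1 in \cite{DSUW}]\label{lem:dec}
Let $\zeta$ have independent centered entries and let $\eta$ have independent symmetric entries. Suppose that $\PP\{\zeta_i^2\ge v\}\le b\,\PP\{b|\eta_i\tilde\eta_i|\ge v\}$ for some $b\ge1$ and all $i$ and $v>0$. Then, for every finite family $\mathcal B$ of matrices and $p\ge1$,
\[
\Big\|\max_{B\in\mathcal B}\big|\|B\zeta\|_2^2-\E\|B\zeta\|_2^2\big|\Big\|_{L_p}\lesssim_b\Big\|\max_{B\in\mathcal B}|\langle B\tilde\eta,B\eta\rangle|\Big\|_{L_p}.
\]
\end{mylem}

For a single matrix we need a bound that separates low moments from high ones.

\begin{mylem}\label{lem:single}
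Let $p\ge1$ be an integer. Let $\zeta$ have independent centered entries with $\|\zeta_i\|_{L_4}\le v$ and $\|\zeta_i\|_{L_r}\le\kappa\sqrt r$ for $1\le r\le4p$. Then every matrix $B$ satisfies
\[
\big\|\|B\zeta\|_2\big\|_{L_{2p}}\lesssim v\|B\|_F+\kappa\sqrt p\,\|B\|.
\]
\end{mylem}

\begin{proof}
Call the left side $X$, and put $b_i=\|Be_i\|_2^2\le\|B\|^2$. By Cauchy-Schwarz, $\E\zeta_i^{2k}\le v^2(4k\kappa^2)^{k-1}$ for $1\le k\le p$. Take $\lambda=p/(v^2\|B\|_F^2+8ep\kappa^2\|B\|^2)$. Using $k^{k-1}\le e^{k-1}k!$, we obtain
\[
\frac{\lambda^p}{p!}\E\Big(\sum_ib_i\zeta_i^2\Big)^p\le\prod_i\Big(1+\sum_{k=1}^p\frac{(\lambda b_i)^k\E\zeta_i^{2k}}{k!}\Big)\le\prod_i(1+2\lambda b_iv^2)\le e^{2p}.
\]
So the diagonal part of $\|B\zeta\|_2^2$ has $L_p$ norm at most $e^2p/\lambda$.

Symmetrization and comparison of even moments with Gaussian ones give $\|\langle y,\zeta\rangle\|_{L_{2p}}\lesssim\kappa\sqrt p\|y\|_2$ for fixed $y$. By the usual decoupling inequality \cite[Section 6.1]{Ver}, the off-diagonal part therefore has $L_p$ norm at most
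\[
4\|\langle B^\top B\tilde\zeta,\zeta\rangle\|_{L_p}\lesssim\kappa\sqrt p\,\|B\|X.
\]
Hence $X^2\lesssim p/\lambda+\kappa\sqrt p\|B\|X$, and the claim follows.
\end{proof}

\subsection{Tails and moments}
We pass from moments to tails through Markov's inequality in the form
\begin{equation}\label{eq:markov}
\PP\{|X|>e\|X\|_{L_u}\}\le e^{-u},\qquad u\ge1.
\end{equation}

\begin{mylem}\label{lem:linear}
Let $\eta\in\R^n$ have independent symmetric entries with $\PP\{|\eta_i|>\kappa\sqrt{1+u}\}\le e^{-u}$ for all $u\ge0$, and let $\gamma$ be a standard Gaussian vector. For bounded $\mathcal T\subset\R^n$ and $u\ge1$, with probability at least $1-e^{-u}$,
\[
\sup_{v\in\mathcal T}|\langle v,\eta\rangle|\lesssim\kappa\Big(\E\sup_{v\in\mathcal T}|\langle v,\gamma\rangle|+\sqrt u\sup_{v\in\mathcal T}\|v\|_2\Big).
\]
\end{mylem}

\begin{proof}
We have $\PP\{|\eta_i|>r\}\le C\,\PP\{\kappa|\gamma_i|>r\}$ for all $r>0$. By the contraction principle \cite[Lemma 4.6]{LT}, the $L_u$ norm of the supremum is at most $C\kappa$ times that of its Gaussian counterpart. Now apply Gaussian concentration and \eqref{eq:markov}.
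\end{proof}

\section{Main Results and Proofs}

\subsection{A uniform Hanson-Wright type deviation inequality}
Let $\xi$ have independent centered sub-Gaussian entries, and let $\mathcal A$ be a symmetric set of matrices. The inequality of \cite{KMR}, refined in \cite{Dir}, bounds the supremum of $|\|A\xi\|_2^2-\E\|A\xi\|_2^2|$ over $\mathcal A$ by a multiple of
\[
\gamma_2(\mathcal A,\|\cdot\|)\Big(\gamma_2(\mathcal A,\|\cdot\|)+\sup_{A\in\mathcal A}\|A\|_F\Big),
\]
where $\gamma_2$ is Talagrand's functional. The versions for heavier tails in \cite{DSUW,CDD} contain a $\gamma_\alpha$-functional as well, which is the source of their superlinear dependence on the sparsity.

In applications to the RIP one has $\mathcal A=V(\Omega_s)$, where $V:\R^D\to\R^{m\times n}$ is linear and
\begin{equation}\label{eq:hyp}
\|V(x)\|_F\le\|x\|_2,\qquad\|V(x)\|\le\sigma\|x\|_{\cS,1}\qquad\text{for all }x\in\R^D.
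\end{equation}
For $g=1$, the estimates of $\gamma_2$ in \cite{KMR,EYRW} have order $\sigma\sqrt s\log s\log D$. Our first main result replaces this quantity by $\sigma\sqrt s\,(\sqrt{\log D}+\log(e/\sigma))$ in the sub-Gaussian case.

\begin{mytheo}\label{th:hw}
Let $\xi\in\R^n$ have independent centered entries of class $(\theta,K)$. Let $V$ satisfy \eqref{eq:hyp}, assume $s\sigma^2\le1$, and put
\[
q=\log(e/\sigma),\qquad U(t)=\sigma\sqrt s\,\Big(\theta(\log G+g+t)+\sqrt{g+q}\;\theta(q)\Big).
\]
Then, for $t\ge1$,
\[
\PP\Big\{\sup_{x\in\Omega_s}\big|\|V(x)\xi\|_2^2-\E\|V(x)\xi\|_2^2\big|>CK^2\big(U(t)+U(t)^2\big)\Big\}\le e^{-t}.
\]
\end{mytheo}

The proof needs two deterministic lemmas. Until it is complete we use the notation
\[
A=V/\sigma,\qquad M=\sigma^{-2},\qquad F=\sqrt{M/s},\qquad H=\log G+g,\qquad\eps_j=2^{-j}.
\]
Thus $\|A(x)\|\le\|x\|_{\cS,1}$, $\|A(x)\|_F\le\sqrt M\|x\|_2$ and $s\le M\le e^{2q}$. Let $J$ be the least positive integer with $4^J\ge s$. Then $J\lesssim q$.

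For each group fix a $1/2$-net $\mathcal N_l$ of the unit sphere of $\R^{\cS_l}$ with at most $5^g$ points, and let $\mathcal N=\bigcup_l\mathcal N_l$. The unit ball of $\R^{\cS_l}$ lies in $2\operatorname{conv}\mathcal N_l$. For each union of $s$ groups take a $1/4$-net of its unit sphere with at most $9^{sg}$ points. Let $\mathcal X$ be the union of these nets, multiplied by $s^{-1/2}$. Then
\[
\log|\mathcal X|\le3sH,\qquad\|x\|_{\cS,1}\le1,\quad\|A(x)\|_F\le F\quad(x\in\mathcal X).
\]
For unit vectors $y\in\R^m$ and $h\in\R^n$, put
\[
\rho_l(y,h)=\max\big\{\langle y,A(u)h\rangle:\ u\in\R^{\cS_l},\ \|u\|_2=1\big\}\in[0,1].
\]

The first lemma is the localization step. Its form, a short list that determines a small superset, is borrowed from the method of hypergraph containers \cite{BMS,ST}.

\begin{mylem}\label{lem:container}
For $0<\tau\le1$ there is a family $\mathcal C_\tau$ of subsets of $[G]$ with the following properties. We have $\log|\mathcal C_\tau|\lesssim H\tau^{-2}$, and each member has at most $CM^3\tau^{-10}$ elements. For all unit $y,h$, the set $\{l:\rho_l(y,h)\ge\tau\}$ lies in some member.
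\end{mylem}

\begin{proof}
For $u\in\mathcal N$, let $E_u$ be spanned by the left singular vectors of $A(u)$ with singular value greater than $\tau/16$. Then $\dim E_u\le256M\tau^{-2}$.

Fix $y,h$ and start from $E=\{0\}$. As long as some $u\in\mathcal N$ satisfies $\|P_{E_u}(y-P_Ey)\|_2>\tau/16$, replace $E$ by $E+E_u$. Each step lowers $\|y-P_Ey\|_2^2$ by more than $\tau^2/256$, so there are at most $256\tau^{-2}$ steps. At the end $\|A(u)^\top(y-P_Ey)\|_2\le\tau/8$ for all $u\in\mathcal N$. The same bound then holds with $\tau/4$ for every unit $u$ supported on one group.

The same procedure with right singular vectors gives a subspace $E'$ such that $\|A(u)(h-P_{E'}h)\|_2\le\tau/4$ for all these $u$. Therefore
\[
|\langle y,A(u)h\rangle-\langle y,P_EA(u)P_{E'}h\rangle|\le\tau/2.
\]
It follows that $\{l:\rho_l(y,h)\ge\tau\}$ is contained in
\[
I(E,E')=\big\{l:\ \|P_EA(u_l)P_{E'}\|_F\ge\tau/2\ \text{ for some unit }u_l\in\R^{\cS_l}\big\}.
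\]

The linear map $x\mapsto P_EA(x)P_{E'}$ has norm at most $\sqrt M$ from $l_2$ to the Frobenius norm, and rank at most $\dim E\cdot\dim E'$. Its squared Hilbert-Schmidt norm is thus at most $M\dim E\cdot\dim E'$. The vectors $u_l$ are orthonormal, so
\[
|I(E,E')|\le4\tau^{-2}M\dim E\cdot\dim E'\lesssim M^3\tau^{-10}.
\]
At most $(|\mathcal N|+1)^{512\tau^{-2}}$ pairs $(E,E')$ can occur. Let $\mathcal C_\tau$ consist of the corresponding sets.
\end{proof}

The second lemma builds the chain. In Step 2 we minimize a convex functional over shrinking balls, as in van Handel's interpolation method \cite{vH}. An entropy argument is also the basis of \cite{BIK}. Step 3 is a spectral analogue of the decompositions by magnitude in \cite{Bou,HR}.

\begin{mylem}\label{lem:chain}
To each $x\in\mathcal X$ one can assign a decomposition $x=x^{(1)}+\dots+x^{(J)}$, sets $I_1,\dots,I_J\subset[G]$ and matrices $B_0=0,B_1,\dots,B_J=A(x)$ as follows. Write $w_j=\|x^{(j)}\|_{\cS,1}$, $S_j=A(x^{(1)}+\dots+x^{(j)})$ and $\Delta_j=B_j-B_{j-1}$.
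\begin{enumerate}
\item[(a)] $\sum_jw_j\le1$, the vectors $x^{(1)},\dots,x^{(j)}$ are supported on $I_j$, and $|I_j|\le CM^9$.
\item[(b)] $\|A(x^{(j)})\|\le8\eps_j\sqrt{w_j}$, $\ \|S_j-B_j\|\le40\eps_j$ and $\|S_j-B_{j-1}\|\le40\eps_j$.
\item[(c)] $\|B_j\|_F\le2F$ and $\sum_j\|\Delta_j\|_F^2\lesssim F^2$.
\item[(d)] For each $j$ there is a code on the set of all triples $(I_j,B_{j-1},B_j)$ that occur. If $\ell_j$ is the length of the triple of $x$, then
\[
\sum_{j=1}^J\eps_j^2\ell_j\lesssim H+q(g+q).
\]
\end{enumerate}
\end{mylem}

\begin{proof}
\emph{Step 1: the decomposition.} Give the group $l$ the weight $\|x_{\cS_l}\|_2$, and let $\omega(I)\le1$ be the total weight of $I\subset[G]$. Start with $R=[G]$ and perform stages $j=1,\dots,J-1$. At stage $j$, as long as there are unit $y,h$ and $\tau\in\{1,\frac12,\frac14,\dots\}$ with
\begin{equation}\label{eq:greedy}
\omega\big(R\cap\{l:\rho_l(y,h)\ge\tau\}\big)>\eps_j^2\tau^{-2},
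\end{equation}
remove this set from $R$, and record $\tau$ together with a member of $\mathcal C_\tau$ that contains it. Let $x^{(j)}$ be the part of $x$ on the groups removed at stage $j$. Let $I_j$ be the union of all members recorded up to that stage. Finally, let $x^{(J)}$ be the remaining part of $x$, and let $I_J$ be the set of groups on which $x$ is nonzero.

After stage $j$, the reverse of \eqref{eq:greedy} holds for all $y,h$ and all dyadic $\tau$. This is also true for $j=0$. If $x'$ is the part of $x$ on a set $I\subset R$ at that moment, then
\begin{equation}\label{eq:weak}
\begin{split}
\|A(x')\|&\le\sup_{y,h}\sum_{l\in I}\|x_{\cS_l}\|_2\,\rho_l(y,h)\\
&\le\int_0^\infty\min\{\omega(I),4\eps_j^2\tau^{-2}\}\,d\tau=4\eps_j\sqrt{\omega(I)}.
\end{split}
\end{equation}
This gives the first inequality in (b), and also $\|A(x)-S_j\|\le4\eps_j$.

By \eqref{eq:greedy}, the values of $\tau$ recorded at stage $j$ satisfy
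\begin{equation}\label{eq:budget}
\sum\tau^{-2}\le4^jw_j .
\end{equation}
Since $4^j\le M$ for $j<J$, at most $M$ members are recorded altogether, each with $\tau^{-2}\le M$. Lemma \ref{lem:container} now gives (a).

Give a pair $(\tau,I)$, $I\in\mathcal C_\tau$, the length $C_0H\tau^{-2}$, with $C_0$ so large that the sum of $e^{-C_0H\tau^{-2}}$ over all pairs is at most $1/2$. One plus the sum of the lengths is then a code on finite lists of pairs. By \eqref{eq:budget}, the list of stage $j$ has length at most $1+C_0H4^jw_j$.

\emph{Step 2: approximation inside the sets $I_j$.} Let $N=\lceil C5^gM^9\rceil$. For each $I\subset[G]$ with $|I|\le CM^9$, fix an enumeration $u_{I,1},\dots,u_{I,N}$ of $\bigcup_{l\in I}\mathcal N_l$, padded with zeros. Put $\Lambda=\{0\}\cup([J-1]\times[N])$. This set does not depend on $x$, and $\log|\Lambda|\lesssim g+q$. For $1\le j<J$ and $z\in\R^\Lambda$, define
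\[
T_jz=2\sum_{i\le j}\sum_{k\le N}z_{(i,k)}A(u_{I_i,k}),\qquad|z|_j=\max_{i\le j}\|T_iz\|.
\]
The seminorms $|\cdot|_j$ increase with $j$, and $|\cdot|_j$ is determined by the lists of the first $j$ stages. Lemma \ref{lem:cover} applies to it, with the block diagonal map $T_1\oplus\dots\oplus T_j$ and the parameter $JM$. Note that $\log(eJM)\lesssim q$.

Write each $x_{\cS_l}$ as $2\|x_{\cS_l}\|_2$ times a convex combination of $\mathcal N_l$, and place the unused mass at $0\in\Lambda$. This gives a probability vector $z$ with $T_jz=S_j$ for all $j<J$. Let $\pi$ be uniform on $\Lambda$. Let $z_j^*$ minimize $\KL(\cdot|\pi)$ among the probability vectors $z'$ with $|z'-z|_j\le\eps_j$, and call the minimum $\mu_j$. With $\mu_j=0$ for $j\le0$, the sequence $\mu_j$ is nondecreasing and bounded by $\log|\Lambda|$. Hence the positive integers $k_j=1+\lfloor\mu_j-\mu_{j-4}\rfloor$ satisfy
\begin{equation}\label{eq:tele}
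\sum_{j<J}k_j\le J+4\log|\Lambda|\lesssim g+q.
\end{equation}

We construct by induction vectors $z_j$, $1\le j<J$, with $|z_j-z|_j\le2\eps_j$. Let $\mathcal K_0$ be the set of all probability vectors. For $j\ge2$, let $\mathcal K_{j-1}$ consist of those $z'\in\mathcal K_0$ with $|z'-z_{j-1}|_{j-1}\le3\eps_{j-1}$. Let $r_{j-1}$ be the unique minimizer of $\KL(\cdot|\pi)$ on $\mathcal K_{j-1}$.

The triangle inequality shows that $z_j^*\in\mathcal K_{j-1}$. For $j\ge5$ it also gives $|r_{j-1}-z|_{j-4}\le5\eps_{j-1}\le\eps_{j-4}$. Thus $\KL(r_{j-1}|\pi)\ge\mu_{j-4}$ for every $j$, and Lemma \ref{lem:pyth} yields
\[
\KL(z_j^*|r_{j-1})\le\mu_j-\mu_{j-4}\le k_j.
\]
Take the $\eps_j$-net of $\{z':\KL(z'|r_{j-1})\le k_j\}$ given by Lemma \ref{lem:cover}, fixed in advance as a function of $r_{j-1}$, $k_j$ and $|\cdot|_j$. Choose $z_j$ in this net with $|z_j-z_j^*|_j\le\eps_j$. This completes the induction.

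Given $z_{j-1}$ and the lists of the first $j$ stages, we code the integer $k_j$ with length $k_j$, and then $z_j$ with length $Cq4^jk_j$. So the lists and the vectors $z_i$ up to stage $j<J$ have a joint code of length
\begin{equation}\label{eq:length}
\ell_j'\lesssim\sum_{i\le j}4^i(Hw_i+qk_i).
\end{equation}

\emph{Step 3: removal of small singular values.} For $1\le j<J$ we have $\|T_jz_j-S_j\|\le2\eps_j$, and hence $\|T_jz_j-A(x)\|\le6\eps_j$. Obtain $B_j$ from $T_jz_j$ by setting to zero the singular values that are at most $12\eps_j$. Then $\|B_j-A(x)\|\le18\eps_j$, which also holds for $j=0$ and $j=J$. Together with $\|A(x)-S_j\|\le4\eps_j$, this proves the rest of (b).

Let $n_j$ be the number of singular values of $A(x)$ above $6\eps_j$. For $j<J$, Weyl's inequality shows that $B_j$ has rank at most $n_j$, and that each of its singular values is at most twice the corresponding one of $A(x)$. Therefore $\|B_j\|_F\le2F$, $\|\Delta_J\|_F\le3F$, and
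\[
\sum_{j<J}\|\Delta_j\|_F^2\lesssim\sum_jn_j\eps_j^2\lesssim\|A(x)\|_F^2\le F^2.
\]
This is (c).

For $j<J$, the triple $(I_j,B_{j-1},B_j)$ is a function of the data coded in \eqref{eq:length}, so we may take $\ell_j\le\ell_j'$. For $j=J$ it is a function of $x$, so we may take $\ell_J\le\log|\mathcal X|\le3H4^J$. Summing a geometric series and using \eqref{eq:tele}, we get
\[
\sum_j4^{-j}\ell_j\lesssim H+\sum_{i<J}(Hw_i+qk_i)\lesssim H+q(g+q).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:hw}]
We may assume $K=1$. For a random vector $\zeta$, write
\[
Q(\zeta)=\max_{x\in\mathcal X}\big|\|A(x)\zeta\|_2^2-\E\|A(x)\zeta\|_2^2\big|.
\]
The supremum of the modulus of a quadratic form on a sphere is at most twice its maximum on a $1/4$-net. Hence the supremum in the theorem is at most $2s\sigma^2Q(\xi)$.

\emph{Step 1: a decoupled chaos.} Put
\[
f(u)=\theta(\min\{u,8q\}),\qquad\kappa=\frac{\theta(8q)}{\sqrt{8q}},\qquad\Gamma_t=\kappa\sqrt{H+q(g+q)+t}.
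\]
By \eqref{eq:profile}, $f(2u)\le2^af(u)$ and $1\le f(u)\le\kappa\sqrt{1+u}$. Let $\eta$ have independent symmetric entries with $|\eta_i|$ distributed as $f(\mathcal E)$. These entries are bounded, $\|\eta_i\|_{L_4}\lesssim1$, and $\|\eta_i\|_{L_r}\lesssim\kappa\sqrt r$ for $r\ge1$.

Let $\mathcal B$ be the finite family of all matrices $B_k$ in Lemma \ref{lem:chain}, for all $x\in\mathcal X$ and $k\le J$. It contains $A(\mathcal X)$. Define
\[
W=\max_{B\in\mathcal B}|\langle B\tilde\eta,B\eta\rangle|,\qquad Z=\max_{B\in\mathcal B}\|B\eta\|_2,\qquad\tilde Z=\max_{B\in\mathcal B}\|B\tilde\eta\|_2.
\]
We claim that
\begin{equation}\label{eq:W}
\|W\|_{L_p}\lesssim\Gamma_p(F+\Gamma_p),\qquad p\ge1.
\end{equation}

Fix $t\ge0$, a level $j$ and a triple $(I_j,B_{j-1},B_j)$ of length $\ell_j$. Put
\[
u=\ell_j+j+t,\qquad\beta_j=\kappa\big(\sqrt{g+q}+\eps_j\sqrt u\big).
\]
Since $\|\Delta_j\|\le80\eps_j$, Lemma \ref{lem:single} and \eqref{eq:markov} give, with probability at least $1-e^{-u}$,
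\begin{equation}\label{eq:E1}
\|\Delta_j\tilde\eta\|_2\lesssim\|\Delta_j\|_F+\beta_j.
\end{equation}
For $R\in\{0,B_{j-1},B_j\}$, let $\mathcal Z_R$ be the set of $z\in\R^D$ supported on $I_j$ with $\|z\|_{\cS,1}\le1$ and $\|A(z)-R\|\le40\eps_j$. By (a), it lies in twice the convex hull of $0$ and at most $C5^gM^9$ points of $\mathcal N$. If it is nonempty, comparison with one of its points shows that, for fixed $y$,
\[
\E\sup_{z\in\mathcal Z_R}|\langle y,(A(z)-R)\gamma\rangle|\lesssim\|y\|_2\big(\sqrt{g+q}+\eps_j\big).
\]
Apply Lemma \ref{lem:linear} conditionally on $\tilde\eta$. For each such $R$ and each $y\in\{B_{j-1}\tilde\eta,B_j\tilde\eta,\Delta_j\tilde\eta\}$, we get with probability at least $1-e^{-u}$
\begin{equation}\label{eq:E2}
|\langle y,(A(z)-R)\eta\rangle|\lesssim\beta_j\|y\|_2\qquad\text{for all }z\in\mathcal Z_R.
\end{equation}
Let $O_t$ be the event that \eqref{eq:E1} and \eqref{eq:E2} hold for all levels and all triples, and also with $\eta$ and $\tilde\eta$ interchanged. Since the lengths form codes, $\PP(O_t^c)\le20e^{-t}$. By (d) and $J\lesssim q$, the triples of any $x\in\mathcal X$ satisfy
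\begin{equation}\label{eq:beta}
\sum_{j=1}^J\beta_j^2\lesssim\Gamma_t^2.
\end{equation}

\emph{Step 2: summation along the chain.} Suppose that $O_t$ occurs, and fix $x\in\mathcal X$ and $1\le k\le J$. We have
\begin{equation}\label{eq:split}
\langle B_k\tilde\eta,B_k\eta\rangle=\sum_{j\le k}\langle\Delta_j\tilde\eta,(B_k-B_{j-1})\eta\rangle+\sum_{j\le k}\langle\Delta_j\eta,(B_k-B_j)\tilde\eta\rangle.
\end{equation}
Substitute
\[
B_k-B_{j-1}=(S_j-B_{j-1})+\sum_{j<i\le k}A(x^{(i)})+(B_k-S_k)
\]
and exchange the order of summation. The first sum in \eqref{eq:split} becomes
\[
\sum_{j\le k}\langle\Delta_j\tilde\eta,(S_j-B_{j-1})\eta\rangle+\sum_{i\le k}\langle B_{i-1}\tilde\eta,A(x^{(i)})\eta\rangle+\langle B_k\tilde\eta,(B_k-S_k)\eta\rangle.
\]
By (a) and (b), inequality \eqref{eq:E2} applies to every term. In the middle sum we use it with $R=0$ and $z=x^{(i)}/\sqrt{w_i}$, omitting the terms with $w_i=0$. By \eqref{eq:E1}, the total is at most a constant times
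\[
\sum_j(\|\Delta_j\|_F+\beta_j)\beta_j+\tilde Z\sum_i\sqrt{w_i}\,\beta_i+\tilde Z\beta_k\lesssim\Gamma_t(F+\Gamma_t+\tilde Z)
\]
in modulus. The last step uses Cauchy-Schwarz, (a), (c) and \eqref{eq:beta}. The second sum in \eqref{eq:split} is handled in the same way, with $S_j-B_j$ in place of $S_j-B_{j-1}$.

Let $T$ be the least integer $t\ge0$ for which $O_t$ occurs. Then $\PP\{T>t\}\le20e^{-t}$ for integers $t\ge0$, so $\|\Gamma_T\|_{L_{2p}}\lesssim\Gamma_p$. We have shown that $W\lesssim\Gamma_T(F+\Gamma_T+Z+\tilde Z)$. H\"older's inequality gives
\begin{equation}\label{eq:self}
\|W\|_{L_p}\lesssim\Gamma_p\big(F+\Gamma_p+\|Z\|_{L_{2p}}\big).
\end{equation}

The variable $2\min\{\mathcal E,\tilde{\mathcal E}\}$ is standard exponential, and
\[
f(\mathcal E)f(\tilde{\mathcal E})\ge4^{-a}f(2\min\{\mathcal E,\tilde{\mathcal E}\})^2.
\]
So Lemma \ref{lem:dec} applies to every $\zeta$ with independent centered entries whose moduli are stochastically dominated by $Cf(\mathcal E)$. Taking $\zeta=\eta$ and using (c), we get $\|Z\|_{L_{2p}}^2\lesssim F^2+\|W\|_{L_p}$. Inserting this in \eqref{eq:self} proves \eqref{eq:W}.

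\emph{Step 3: truncation.} Let $\xi_i^\flat$ be $\xi_i\mathbf 1_{\{|\xi_i|\le\theta(8q)\}}$ minus its mean, and let $\xi^\sharp=\xi-\xi^\flat$. Since $f\ge1$, the variable $|\xi_i^\flat|$ is stochastically dominated by $Cf(\mathcal E)$. Lemma \ref{lem:dec} and \eqref{eq:W} yield
\[
\|Q(\xi^\flat)\|_{L_p}\lesssim\Gamma_p(F+\Gamma_p).
\]
By \eqref{eq:moments}, $\|\xi_i^\sharp\|_{L_r}\lesssim\theta(r)$ for $r\ge1$, and
\[
\|\xi_i^\sharp\|_{L_4}\le2\|\xi_i\|_{L_8}\,\PP\{|\xi_i|>\theta(8q)\}^{1/8}\lesssim e^{-q}\le M^{-1/2}.
\]
Put $p'=\lceil H+p\rceil$. As $\theta(r)/\sqrt r$ is nondecreasing for $r\ge1$, Lemma \ref{lem:single} gives $\|\|A(u)\xi^\sharp\|_2\|_{L_{2p'}}\lesssim1+\theta(4p')$ for each $u\in\mathcal N$. Since $|\mathcal N|^{1/(2p')}\lesssim1$, the variable
\[
Y=\max_{x\in\mathcal X}\|A(x)\xi^\sharp\|_2\le2\max_{u\in\mathcal N}\|A(u)\xi^\sharp\|_2
\]
satisfies $\|Y\|_{L_{2p}}\lesssim\theta(H+p)$.

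For $x\in\mathcal X$ we have $\|A(x)\xi^\flat\|_2\lesssim F+Q(\xi^\flat)^{1/2}$, and therefore
\[
\big|\|A(x)\xi\|_2^2-\|A(x)\xi^\flat\|_2^2\big|\lesssim FY+Y^2+Q(\xi^\flat).
\]
Taking expectations bounds the difference of the two means as well. Consequently
\[
\|Q(\xi)\|_{L_p}\lesssim\Gamma'_p(F+\Gamma'_p),\qquad\Gamma'_p=\Gamma_p+\theta(H+p).
\]
By \eqref{eq:profile}, $\kappa\sqrt{H+p}\le\theta(8q)+\theta(H+p)$ and $\kappa\sqrt q\lesssim\theta(q)$. Hence $\sigma\sqrt s\,\Gamma'_p\lesssim U(p)$. Since $\sigma\sqrt s\,F=1$, the theorem follows from \eqref{eq:markov} with $p=t$.
\end{proof}

\begin{mycor}
For independent $\varphi$-sub-Gaussian entries with $\tau_\varphi(\xi_i)\le\tau$, Theorem \ref{th:hw} holds with $\theta=\theta_\varphi$, $K=2\tau\psi(1)$ and an absolute constant $C$.
\end{mycor}

\begin{proof}
Apply Lemma \ref{lem:phi}.
\end{proof}

\begin{myrem}
It is not enough to assume the first inequality in \eqref{eq:hyp} for sparse $x$. Let $g=1$, $D=2^{s+1}s$ and $n=\lambda s^2$, where $\lambda$ is a large fixed integer. Let $V(e_l)=(4n)^{-1/2}\operatorname{diag}(\chi_l)$, with independent uniform sign vectors $\chi_l\in\{\pm1\}^n$. By the RIP of Bernoulli matrices, $\|V(x)\|_F\le1$ on $\Omega_s$ with probability tending to one as $s\to\infty$. Let $\xi$ be an independent standard Gaussian vector. With probability tending to one, at least $s$ of the $\chi_l$ equal $1$ on the $s$ largest coordinates of $\xi$. If $x$ is the normalized indicator of $s$ such indices, then $\|V(x)\xi\|_2^2\gtrsim\lambda^{-1}\log s$. On the other hand, $U(1)$ stays bounded.
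\end{myrem}

\subsection{The group-RIP for linear ensembles and block diagonal matrices}
From now on vectors and matrices may be complex.

\begin{mydef}
The group restricted isometry constant of a matrix $\Phi$ with $D$ columns is $\delta_s(\Phi)=\sup_{x\in\Omega_s}|\|\Phi x\|_2^2-1|$.
\end{mydef}

For $0<\delta<1$ and $t\ge1$, put
\begin{equation}\label{eq:Theta}
r=\log\frac{esg}{\delta},\qquad\Theta=\theta(\log G+g+t)^2+(g+r)\,\theta(r)^2.
\end{equation}
In the sub-Gaussian case $\Theta\asymp\log G+t+gr+r^2$. For $\alpha$-subexponential variables and $g=1$ we have $\Theta\asymp(\log D+t)^{2/\alpha}+r^{1+2/\alpha}$.

\begin{mytheo}\label{th:linear}
Let $\Phi=\sum_{i\le n}\xi_iR_i$, where the $R_i$ are fixed matrices with $D$ columns and the $\xi_i$ are independent standardized variables of class $(\theta,K)$. Assume that $\E\Phi^*\Phi=I_D$, and that $\E|\langle y,\Phi u\rangle|^2\le\sigma^2$ for all unit $y$ and all unit $u$ supported on one group. If
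\[
\sigma^{-2}\ge C_1\delta^{-2}s\,\Theta,
\]
where $C_1$ depends only on $a$ and $K$, then $\delta_s(\Phi)\le\delta$ with probability at least $1-e^{-t}$.
\end{mytheo}

\begin{proof}
Let $V(x)$ have columns $R_1x,\dots,R_nx$, so that $\Phi x=V(x)\xi$. The assumptions say that $\|V(x)\|_F=\|x\|_2$ and that $\|V(u)\|\le\sigma$ for unit $u$ supported on one group. Identify $\mathbb C^D$ with $\R^{2D}$ and stack the real and imaginary parts of $V(x)$. This doubles $g$, preserves $\|V(x)\xi\|_2$ and $\|V(x)\|_F$, and does not increase $\|V(x)\|$. Thus \eqref{eq:hyp} holds. By enlarging $\sigma$ we may assume $\sigma^{-2}=C_1\delta^{-2}s\Theta$ with $C_1\ge1$. In particular $s\sigma^2\le1$.

It remains to compare $q=\log(e/\sigma)$ with $r$. Put $v=\log G+g+t$ and $b=\log(ev/g)$. By \eqref{eq:profile}, $\log\Theta\lesssim b+r$. Hence $q\le\lambda\max\{r,b\}$ with $\lambda=C\log(eC_1)\ge1$. Since $1\le b\le v$ and $b^2\lesssim v/g$, \eqref{eq:profile} also gives
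\[
(g+b)\theta(b)^2\le2gb\cdot\frac bv\,\theta(v)^2\lesssim\theta(v)^2.
\]
It follows that $(2g+q)\theta(q)^2\lesssim\lambda^{1+2a}\Theta$, and so
\[
U(t)^2\lesssim\delta^2\,\frac{\log^{1+2a}(eC_1)}{C_1}.
\]
For large $C_1$, Theorem \ref{th:hw} completes the proof.
\end{proof}

\begin{myrem}\label{rem:gauss}
Every centered Gaussian matrix is linear in independent standard Gaussian variables. Suppose that the columns $\phi_l$ of an $m\times D$ matrix are jointly Gaussian, each with law $N(0,I_m/m)$, and that $\E\langle\phi_l,\phi_{l'}\rangle=0$ for $l\ne l'$. With no further assumption on their joint law, the RIP holds with probability at least $1-e^{-t}$ once
\begin{equation}\label{eq:gauss}
m\gtrsim\delta^{-2}s\big(\log D+\log^2(es/\delta)+t\big).
\end{equation}
The partial circulant and time-frequency structured matrices of \cite{KMR,DSUW} also satisfy the hypotheses of Theorem \ref{th:linear}, with $g=1$ and $\sigma^{-2}$ equal to the number of rows.
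\end{myrem}

We turn to block diagonal matrices. Let $D=dL$, and let $\Psi$ be a unitary $D\times D$ matrix, cut into row blocks $\Psi_1,\dots,\Psi_L\in\mathbb C^{d\times D}$. Given a map $\iota:[L]\to[L]$ and independent $m\times d$ random matrices $\Phi_1,\dots,\Phi_L$, set
\[
\mathbf B=\operatorname{diag}(\Phi_{\iota(1)},\dots,\Phi_{\iota(L)}).
\]
The identity map gives independent blocks, and a constant map gives one repeated block. For $k$ in the range of $\iota$, let $X_k(x)$ be the matrix with rows $(\Psi_lx)^\top$, $l\in\iota^{-1}(k)$. Define the coherence
\[
\nu=\max_k\max_{u\in\Omega_1}\|X_k(u)\|\le1.
\]
For independent blocks, $\nu$ is at most the parameter of \cite{KBM,CDD},
\[
\mu_{\cS}=\min\Big\{1,\sqrt d\max_{i,l}\|(\boldsymbol\psi_i)_{\cS_l}\|_2\Big\},
\]
where the $\boldsymbol\psi_i$ are the rows of $\Psi$.

At fixed distortion and confidence, Koep et al. \cite{KBM} proved the group-RIP for independent sub-Gaussian blocks under the condition
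\[
m\gtrsim s\mu_{\cS}^2\log D\log^2s\,\big(\log G+g\log(s/\mu_{\cS})\big).
\]
They proved an analogous result for a repeated block, with another upper bound for $\nu$ in place of $\mu_{\cS}$. The condition given in \cite{CDD} for independent $\varphi$-sub-Gaussian blocks is
\[
m\gtrsim s^2\mu_{\cS}^2\log^2D\,\big(\log^2G+g^2\log^2(s/\mu_{\cS})\big).
\]
The next theorem covers every pattern of repetitions.

\begin{mytheo}\label{th:block}
Let the entries of $\Phi_1,\dots,\Phi_L$ be independent standardized variables of class $(\theta,K)$, and let $\Theta$ be as in \eqref{eq:Theta}. If $m\ge C_1\delta^{-2}s\nu^2\Theta$, then $\delta_s(m^{-1/2}\mathbf B\Psi)\le\delta$ with probability at least $1-e^{-t}$. For sub-Gaussian entries it suffices that
\[
m\gtrsim_K\delta^{-2}s\nu^2\Big(\log G+g\log\frac{esg}\delta+\log^2\frac{esg}\delta+t\Big).
\]
For $\varphi$-sub-Gaussian entries one may take $\theta=\theta_\varphi$, with $K$ as in Lemma \ref{lem:phi}.
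\end{mytheo}

\begin{proof}
Let $\xi$ list the rows of the matrices $\Phi_k$ that occur in $\mathbf B$. Up to a permutation of coordinates, $m^{-1/2}\mathbf B\Psi x=V(x)\xi$, where
\[
V(x)=m^{-1/2}\bigoplus_k\big(I_m\otimes X_k(x)\big).
\]
We have $\|V(x)\|_F^2=\sum_l\|\Psi_lx\|_2^2=\|x\|_2^2$, and $\|V(u)\|\le\nu/\sqrt m$ for $u\in\Omega_1$. Apply Theorem \ref{th:linear} with $\sigma=\nu/\sqrt m$.
\end{proof}

Our last result shows that both terms in \eqref{eq:intro} are needed. Like the lower bound in \cite{BLLMR}, it counts algebraically structured sparse vectors over $\mathbb F_2$. We use quadratic forms, together with the standard fact that stabilizer states are sparse in the Pauli basis.

\begin{mytheo}\label{th:lower}
Let $g=1$ and $s=2^k$ with $k\ge2$, and let $L\le d$ be multiples of $s$. Let $\mathbf B=\operatorname{diag}(\Phi_1,\dots,\Phi_1)$, where $\Phi_1$ has independent standardized entries of class $(\theta,K)$. There is an orthogonal matrix $\Psi$, depending only on $s,d,L$, with $s\nu^2=1$ and the following property. If $\delta_{2s}(m^{-1/2}\mathbf B\Psi)\le1/2$ with probability at least $1/2$, then
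\[
m\gtrsim_Ks\nu^2\,(\log D+\log^2s).
\]
If moreover every entry $\xi$ satisfies $\PP\{|\xi|\ge c_0\theta(u)\}\ge e^{-u}$ for all $u\ge1$, then also $m\gtrsim_{c_0}s\nu^2\,\theta(\log D)^2$.
\end{mytheo}

\begin{proof}
Identify $\Psi x$ with the $L\times d$ matrix $X=X_1(x)$, so that $\|\mathbf B\Psi x\|_2=\|X\Phi_1^\top\|_F$. Cut the $L\times d$ array into $s\times s$ tiles, and index the rows and columns of each tile by $\mathbb F_2^k$. For $\alpha,\beta\in\mathbb F_2^k$, put
\[
W_{\alpha,\beta}(v,v')=s^{-1/2}(-1)^{\beta\cdot v}\mathbf 1_{\{v+v'=\alpha\}}.
\]
These matrices, each placed in a single tile, form an orthonormal basis of $\R^{L\times d}$. Take them as the columns of $\Psi$. Each has operator norm $s^{-1/2}$, so $s\nu^2=1$. Let $O$ be the event that $\delta_{2s}\le1/2$.

A matrix with one nonzero entry is $s$-sparse in this basis. On $O$, the $d$ columns of $m^{-1/2}\Phi_1$ therefore have norm at most $\sqrt{3/2}$ and mutual distances at least $1$. Comparing volumes gives $d\le4^m$. Since $D\le d^2$, we get $m\gtrsim\log D$.

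Next, consider the $2^{k(k-1)/2}$ forms $P(v)=\sum_{i<j}c_{ij}v_iv_j$ on $\mathbb F_2^k$, and the unit vectors $h_P(v)=s^{-1/2}(-1)^{P(v)}$. For each $\alpha$ the function $v\mapsto P(v)+P(v+\alpha)$ is affine. Hence $h_Ph_P^\top$, placed in the first tile, involves exactly one $W_{\alpha,\beta}$ for each $\alpha$. It is thus $s$-sparse and has Frobenius norm $1$. Let $\zeta$ consist of the first $s$ entries of the first row of $\Phi_1$. On $O$ we obtain
\[
Y:=\max_P|\langle\zeta,h_P\rangle|\le\sqrt{3m/2}.
\]
Two distinct forms differ on at least a quarter of $\mathbb F_2^k$, so $\|h_P-h_{P'}\|_2\ge1$. The Sudakov minoration for Bernoulli processes \cite{Tal} states that $N$ vectors with mutual distances at least $1$ and entries bounded by $b$ have Rademacher width at least $c\min\{\sqrt{\log N},1/b\}$. Here this is at least $ck$. Since $\E|\zeta_i|\ge(\E\zeta_i^4)^{-1/2}\gtrsim_K1$, symmetrization and Jensen's inequality give $\E Y\gtrsim_Kk$.

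Replacing $\zeta_i$ by $\tilde\zeta_i$ changes $Y$ by at most $|\zeta_i-\tilde\zeta_i|/\sqrt s$. By the Efron-Stein inequality, $Y$ has variance at most $1$. The event $\{Y\ge\E Y-2\}$ thus has probability at least $3/4$, and it meets $O$. As $m\ge1$, we conclude that $\sqrt m\gtrsim\E Y\gtrsim_K\log s$.

Under the additional assumption, some entry of the first row has modulus at least $c_0\theta(\log d)$ with probability at least $1-1/e>1/2$. On $O$, every entry has modulus at most $\sqrt{3m/2}$. This proves the last claim.
\end{proof}

\begin{myrem}\label{rem:open}
For sub-Gaussian entries, $g=1$ and fixed distortion and confidence, Theorems \ref{th:block} and \ref{th:lower} agree up to constants. With Gaussian entries and $L=s$, the matrix in Theorem \ref{th:lower} belongs to the class of Remark \ref{rem:gauss} and has $ms$ rows. Thus \eqref{eq:gauss} is sharp for that class. The rate $s\log D$ holds for all its members when $\log s\lesssim\sqrt{\log D}$, and fails for these examples when $\log s/\sqrt{\log D}\to\infty$.

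For standardized symmetric Weibull entries of shape $\alpha<2$ and $g=1$, the two theorems agree when $\log s\lesssim(\log D)^{2/(2+\alpha)}$. We do not claim optimality beyond this range, nor for the term $g\log(esg/\delta)$. Particular ensembles, such as those with independent blocks, may need less than the worst-case term $\log^2s$.
\end{myrem}

\end{document}
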